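# The Demand Distributions That Guarantee Pure Equilibria in a Strategic Peak-Load-Pricing Model with Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity investment followed by Cournot competition under fluctuating demand is a standard multi-leader multi-follower model of electricity and gas markets. With asymmetric firms, it may have no pure Nash equilibrium. We consider linear inverse demand with a random intercept of finite mean, one technology with constant marginal cost per firm, and increasing convex capacity costs. For this model, we determine exactly which distributions of the intercept guarantee a pure equilibrium for all costs and all numbers of firms. For densities with a nondecreasing hazard rate, we also obtain the exact condition for each fixed number $N$ of firms. For instance, the uniform distribution on $[\theta_-,\theta_+]$ guarantees an equilibrium if and only if $\theta_+\ge (N+3)\theta_-/4$. Two further results hold for densities of bounded variation and separable capacity costs. First, a stronger condition on the distribution gives uniqueness, and the constant in this condition is optimal. Second, under the existence condition, an $\varepsilon$-equilibrium can be computed with a number of function evaluations polynomial in $N$ and $\log(1/\varepsilon)$.

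## 1. Introduction

We study a two-level game in which $N\ge2$ firms build capacities and then compete à la Cournot, subject to these capacities, at every level of demand. Inverse demand is linear, and its intercept has a distribution function $F$ with finite mean. Firms may differ arbitrarily in their constant marginal production costs and their increasing convex capacity costs. Our main result is that a pure equilibrium exists for all $N$ and all such costs if and only if $F$ has a density $f$ on $(0,\infty)$ and

$$\operatorname{Var}^+\Big(F+\frac z4 f;\,[z,\infty)\Big)\le 1-F(z)\qquad\text{for all } z>0,\tag{1}$$

where $\operatorname{Var}^+$ denotes the positive variation. Condition (1) holds for all nonincreasing densities and for many bell-shaped ones. It fails for every finite set of positive intercepts. We also give a version for fixed $N$. Under additional assumptions on the density and the costs, we prove uniqueness and derive an algorithm of polynomial complexity.

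Mathematically, the game is an equilibrium problem with equilibrium constraints. Deciding existence is hard for general problems of this kind [3]. Positive results typically rest on potential functions [9] or on a convex aggregate reaction of the followers [4, 15]. Here, the rivals' reaction has kinks of both signs, because they start producing and reach their capacities at different prices. For a related game with price competition and congestion, existence is treated in [8].

In the literature on strategic peak-load pricing, existence and uniqueness are known for symmetric firms [5, 7, 18]. For an asymmetric duopoly, Murphy and Smeers [11] show that there is at most one pure equilibrium and that there may be none. Equilibrium candidates under conjectural variations are studied in [10, 17]. The closest work is that of Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl [6]. They consider $N$ asymmetric firms and $T$ scenarios in which no firm with positive capacity is idle. Under a monotonicity assumption on the costs, they bound the number of equilibria by $(N+1)(T+1)^N$ and find all of them by enumeration. They also give instances without an equilibrium. Their analysis leaves open when the model has a solution and when that solution is unique. We are not aware of an earlier condition on demand that ensures either property for arbitrary asymmetric costs.

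We use three earlier ideas. The formula for marginal revenue and the ordering of firms by the demand level at which they become constrained come from [6]. Fixing an aggregate and solving for the individual decisions is classical in Cournot theory [12, 16]. That suitably dispersed demand can ensure pure equilibria is familiar from price competition [2].

Section 2 presents the model, and Section 3 derives the marginal revenue of capacity from the lower level. Section 4 contains the existence and uniqueness theorems. The algorithm follows in Section 5, examples in Section 6, and concluding remarks in Section 7. Longer proofs are collected in the appendix.

## 2. Model Description and Main Idea

On the upper level, firms $n=1,\dots,N$ simultaneously choose capacities $x_n\ge0$. On the lower level, an intercept $\theta\ge0$ is observed, and firm $n$ solves

$$\max_{q_n}\ \Big(\theta-\sum_{m=1}^N q_m-c_n\Big)q_n\quad\text{s.t.}\quad 0\le q_n\le x_n,$$

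where $c_n>0$. The slope of inverse demand is normalized to one by rescaling quantities and payoffs. The intercept has distribution function $F$ and finite mean. We write

$$G:=1-F,\qquad H(\theta):=\int_\theta^\infty G(t)\,dt,$$

so that $H(0)$ is the mean. The lower level has a unique equilibrium. Let $R_n(x)$ be the expected lower-level payoff of firm $n$, which we call its revenue. The game $\Gamma$ has the payoffs

$$\pi_n(x):=R_n(x)-K_n(x).$$

An *equilibrium* always means a pure Nash equilibrium of $\Gamma$, i.e., a subgame perfect capacity choice. In an *$\varepsilon$-equilibrium*, no firm can gain more than $\varepsilon$ by any deviation.

**Assumption 2.1.** *Each $K_n:[0,\infty)^N\to\mathbb R$ is continuous and convex in $x_n$. There is $k>0$ such that $K_n(x)-kx_n$ is nondecreasing in $x_n$.*

This assumption holds throughout. Costs are *separable* if $K_n$ depends only on $x_n$. More generally, they are *aggregative* if

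$$K_n(x)=\kappa_n(x_n)+x_nS\Big(\sum_m x_m\Big)$$

with $\kappa_n$ convex and $S$ convex, nondecreasing, and differentiable.

The model of [6] is the special case in which $F$ has finitely many atoms and $K_n(x)=S_n(x)x_n$. In particular, Assumption 2.1 covers the node-dependent booking costs of its gas market application. Unlike the analysis in [6], we allow firms to be idle at low demand. Our counterexamples use this freedom.

The main idea is as follows. By expanding, a firm lowers the price and pushes rivals off their capacity bounds. These rivals then absorb part of any further expansion, which makes the firm's revenue less concave. The effect is proportional to the firm's capacity and to the *increase* of the density over the range in which the rivals are unconstrained. A firm that becomes constrained at the intercept $z$ has capacity below $z/2$, and this bound can be approached. The worst case can therefore be expressed in terms of $F$ alone.

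## 3. Analysis of the Lower Level

For fixed $x$ and a price $p\in\mathbb R$, let

$$q_n(p):=\min\{(p-c_n)^+,x_n\},\qquad \Theta_x(p):=p+\sum_n q_n(p).$$

The lower-level optimality conditions say that each firm produces $q_n(p)$ at the market price $p$. Hence, the equilibrium price is $P(\theta):=\Theta_x^{-1}(\theta)$. It is continuous and nonincreasing in every capacity. Consequently, $R_n$ is continuous, and it is nonincreasing in $x_m$ for $m\ne n$. Define

$$y_n:=c_n+x_n,\qquad \alpha_n:=\Theta_x(c_n),\qquad z_n:=\Theta_x(y_n).$$

Firm $n$ is idle for $\theta\le\alpha_n$ and produces at capacity for $\theta\ge z_n$. The threshold $z_n$ is nondecreasing in all capacities and satisfies

$$z_n\ge y_n+x_n>2x_n.\tag{2}$$

The left derivative of $P$ is

$$a(\theta)=\frac1{1+u(\theta)},\qquad u:=\sum_m\mathbf 1_{(\alpha_m,z_m]}.\tag{3}$$

We call the points $\alpha_m,z_m$ of firms with $x_m>0$ *breakpoints*. They can be prescribed freely.

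**Lemma 3.1.** *Any intervals $(\alpha_n,z_n]$ with $0<\alpha_n<z_n$ arise from the costs $c_n=\int_0^{\alpha_n}a$ and the capacities $x_n=\int_{\alpha_n}^{z_n}a$, where $a$ is given by (3).*

*Proof.* Put $P(\theta)=\int_0^\theta a$. Then $q_n(P(\theta))=\int_0^\theta a\mathbf 1_{(\alpha_n,z_n]}$, and so $\Theta_x(P(\theta))=\int_0^\theta a(1+u)=\theta$. ∎

It is useful to separate a firm's own capacity from the market it faces. A *curve* is a continuous piecewise affine map $\Theta:\mathbb R\to\mathbb R$ with finitely many pieces and slopes at least one. Let $P$ be its inverse, $a$ the left derivative of $P$, and $\Delta(\beta):=a(\beta+)-a(\beta)$. For $\xi\ge0$ and $z:=\Theta(c_n+\xi)$, set

$$\Phi_n(\xi,\Theta):=\int_{(z,\infty)}\big(P(\theta)-c_n-\xi a(\theta)\big)\,dF(\theta).\tag{4}$$

This value depends only on the restriction of $\Theta$ to $[c_n+\xi,\infty)$. The next three lemmas are proved in Appendix B.

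**Lemma 3.2.**

(a) *$R_n$ is Lipschitz in $x_n$ with right derivative $M_n(x):=\Phi_n(x_n,\Theta_x)$, and*
$$H(z_n)/N\le M_n(x)\le\int_{(z_n,\infty)}\theta\,dF(\theta)\le H(0).$$
*If $F$ is continuous on $(0,\infty)$, then $M_n$ is continuous.*

(b) *If $0\le\xi'<\xi$, then $\Phi_n(\xi',\Theta)\ge\Phi_n(\xi,\Theta)$. The inequality is strict if $G(\Theta(c_n+\xi))>0$.*

(c) *With $\psi:=H-\xi G$,*
$$\Phi_n(\xi,\Theta)=\xi G(z)+a(z+)\psi(z)+\sum_{\beta>z}\Delta(\beta)\psi(\beta).\tag{5}$$

We fix $\bar x\ge1$ with $\int_{(2\bar x,\infty)}\theta\,dF<k$. By (2) and Lemma 3.2(a), $\pi_n$ is strictly decreasing in $x_n$ on $[\bar x,\infty)$.

If $F$ has a density $f$ on $(0,\infty)$, we call the Lebesgue points of $f$ in $(0,\infty)$ *regular*. Almost every point is regular, and $F'=f$ at regular points.

**Lemma 3.3.** *Let $F$ have a density on $(0,\infty)$. Let $I$ be a set of firms with positive capacities. For each $n\in I$, suppose that $z_n$ coincides with no other breakpoint and that all breakpoints in $[z_n,\infty)$ are regular. Put*

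$$A_n:=\int_{(z_n,\infty)}a\,dF,\qquad B_n:=a(z_n+)f(z_n)+\sum_{\beta>z_n}\Delta(\beta)f(\beta),\qquad u_n:=u(z_n+).$$

*Then $(M_n)_{n\in I}$ is differentiable at $x$ as a function of $(x_m)_{m\in I}$, and*

$$\frac{\partial M_n}{\partial x_m}=\begin{cases}x_nB_m-A_m,& z_m>z_n,\\ x_n\big(B_n-f(z_n)\big)-A_n,& z_m<z_n,\\ x_n\big(B_n-(1+u_n)f(z_n)\big)-2A_n,& m=n.\end{cases}\tag{6}$$

We say that $F$ has a *BV density* if it has a right-continuous density $f$ on $\mathbb R$ with finite total variation $V$. In that case, $\nu_\xi:=dF+\xi\,df$ is a finite signed measure, whose positive part we denote by $\nu_\xi^+$.

**Lemma 3.4.** *Let $F$ have a BV density, let $\xi\ge0$, and put $y=c_n+\xi$. Let $\Theta_0,\Theta_1$ be curves whose difference $w:=\Theta_1-\Theta_0$ is bounded. Let $P_t,a_t$ belong to $\Theta_t:=\Theta_0+tw$, and put $\zeta_t:=\Theta_t(y)$. Then*

$$\Phi_n(\xi,\Theta_0)-\Phi_n(\xi,\Theta_1)=\int_0^1\Big[\xi f(\zeta_t)w(y)+\int_{(\zeta_t,\infty)}a_t\cdot(w\circ P_t)\,d\nu_\xi\Big]dt.\tag{7}$$

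*In particular, the absolute value of this difference is at most $(1+2\xi V)\sup_{p\ge y}|w(p)|$.*

## 4. Analysis of the Upper Level

Suppose that $F$ has a density on $(0,\infty)$. For $z>0$, let $\mathcal U_N(z)$ consist of all sums of at most $N-1$ indicator functions of bounded intervals $(\alpha,\beta]$ with regular endpoints in $[z,\infty)$. Such a function counts the unconstrained rivals of a firm with threshold $z$. For a step function $\sum_i\omega_i\mathbf 1_{(\alpha_i,\beta_i]}$, the integral against $dg$ means $\sum_i\omega_i(g(\beta_i)-g(\alpha_i))$.

**Definition 4.1.** The distribution $F$ satisfies $(\mathrm E_N)$ if it has a density $f$ on $(0,\infty)$ and

$$\int\frac v{1+v}\,d\Big(F+\frac z4f\Big)\le G(z)\qquad\text{for all } z>0,\ v\in\mathcal U_N(z).$$

The following theorem is our main result. Its proof is given in Appendix C.

**Theorem 4.2.** *Let $N\ge2$.*

(a) *If $F$ satisfies $(\mathrm E_N)$, then every game with $N$ firms has payoffs $\pi_n$ that are concave in $x_n$, and it has an equilibrium.*

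(b) *If $F$ violates $(\mathrm E_N)$, then some game with $N+1$ firms has no equilibrium.*

(c) *In (b), two firms suffice if $F$ has no density on $(0,\infty)$. If $F$ has a density whose hazard rate $f/G$ is nondecreasing on the regular points with $G>0$, then $N$ firms suffice.*

*The costs in (b) and (c) can be chosen as $K_n(x)=S_n(x_n)x_n$ with $S_n$ smooth, positive, and nondecreasing.*

Let $\operatorname{Var}^+(g;[z,\infty))$ be the supremum of $\sum_i(g(\beta_i)-g(\alpha_i))$ over finite families of disjoint intervals $(\alpha_i,\beta_i]$ with regular endpoints in $[z,\infty)$.

**Corollary 4.3.** *The game $\Gamma$ has an equilibrium for all $N$ and all costs if and only if $F$ has a density on $(0,\infty)$ and satisfies (1).*

*Proof.* By Theorem 4.2, the first property is equivalent to $(\mathrm E_N)$ holding for all $N$. This follows from (1) because $0\le v/(1+v)\le1$. Conversely, take $j$ copies of each interval in a disjoint family, apply $(\mathrm E_N)$ with $N$ large enough, and let $j\to\infty$. ∎

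We now turn to uniqueness. For $\lambda\in[2,4]$, we say that $F$ satisfies $(\mathrm U_N^\lambda)$ if it has a BV density and

$$\frac{N-1}N\,\nu^+_{z/\lambda}\big((z,\beta]\big)\le F(\beta)-F(z)+\frac z\lambda f(\beta)\qquad\text{for all }0<z<\beta.$$

This condition implies $(\mathrm E_N)$. Indeed, letting $\beta\to\infty$ shows that $\int\frac v{1+v}\,d\nu_\xi\le G(z)$ for $\xi=z/\lambda$ and $v\in\mathcal U_N(z)$. The same inequality is trivial for $\xi=0$, so it holds at the intermediate value $\xi=z/4$.

**Theorem 4.4.**

(a) *If $F$ satisfies $(\mathrm U_N^2)$, then every game with $N$ firms and aggregative costs has exactly one equilibrium.*

(b) *For every $\lambda\in(2,4]$, there is a distribution that satisfies $(\mathrm U_N^\lambda)$ for all $N$ and admits a game with separable costs and more than one equilibrium.*

The proof is again in Appendix C. Part (b) shows that the constant 2 cannot be increased. It also shows that guaranteed existence does not imply uniqueness.

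## 5. The Algorithm and Its Correctness

In this section, costs are separable, $K_n'$ denotes the right derivative, and $F$ has a BV density. The algorithm guesses the total capacity $X$ and works with the trial curve

$$\Theta_{X,x}(p):=p+X-\sum_m\big(x_m-q_m(p)\big)=\Theta_x(p)+X-\sum_mx_m.$$

For fixed $X$, firm $m$ affects this curve only below the price $y_m$. The marginal revenue of firm $n$ depends on the curve only above $y_n$. Capacities can thus be determined one at a time in decreasing order of $y_n$, and this order can be found along the way.

Given $\varepsilon\in(0,1)$, put $L:=1+2\bar xV$ and $\gamma:=\varepsilon/(2\bar x^2)$. Let $\eta:=2^{-\ell}\bar x$, where $\ell$ is the least positive integer with

$$\rho:=(2+L/\gamma)^N\eta\le\frac{\varepsilon}{2\,(H(0)+2\bar xL)}.\tag{8}$$

On the grid $\Lambda:=\{0,\eta,\dots,\bar x\}$, define

$$\varphi_n(\xi;X,x):=\Phi_n(\xi,\Theta_{X,x})-K_n'(\xi)-\gamma\xi,$$

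$$\xi_n(X,x):=\max\big(\{0\}\cup\{\xi\in\Lambda:\varphi_n(\xi;X,x)>0\}\big).$$

By Lemma 3.2(b), $\varphi_n$ decreases in $\xi$ at rate at least $\gamma$. Hence, $\xi_n(X,x)$ can be found by binary search.

**Algorithm 1** solve($\varepsilon$)

1. Set $X^-:=0$ and $X^+:=N\bar x$.
2. While $X^+-X^->\eta$, let $X$ be a multiple of $\eta$ nearest to $(X^-+X^+)/2$ and compute $x:=\text{sweep}(X)$. If $\sum_nx_n\ge X$, set $X^-:=X$. Otherwise, set $X^+:=X$.
3. Return $\text{sweep}(X^-)$.

**Algorithm 2** sweep($X$)

1. Set $x:=0$ and mark all firms as unplaced.
2. Repeat $N$ times: among the unplaced firms, choose the $n$ with the largest $c_n+\xi_n(X,x)$, breaking ties by index. Set $x_n:=\xi_n(X,x)$ and mark $n$ as placed.
3. Return $x$.

**Theorem 5.1.** *Suppose that costs are separable and that $F$ has a BV density and satisfies $(\mathrm E_N)$. Then Algorithm 1 returns an $\varepsilon$-equilibrium. It uses*

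$$O\Big(N^5\log^2\frac{2+\bar x+V+H(0)}\varepsilon\Big)$$

*exact arithmetic operations and evaluations of $G$, $H$, and $K_n'$.*

The proof is in Appendix D. It does not require uniqueness.

## 6. Examples

**6.1. Standard Distributions.** The conditions of Section 4 simplify for common families. The proofs for this section are in Appendix E.

**Corollary 6.1.** *Let $F$ have a log-concave density, and consider the inequalities*

$$\frac{N-1}N\Big[F(\theta)-F(z)+\frac z\lambda\big(f(\theta)-f(z)\big)\Big]\le G(z)\qquad\text{for all regular } z<\theta.\tag{9}$$

*Every game with $N$ firms has an equilibrium if and only if (9) holds with $\lambda=4$. If (9) holds with $\lambda=2$ and costs are aggregative, the equilibrium is unique.*

**Table 1.** Sufficient conditions. The existence condition in the first row is also necessary.

| Distribution | Existence for all costs | Uniqueness for aggregative costs |
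|---|---|---|
| Uniform on $[\theta_-,\theta_+]$ | $\theta_+\ge\frac{N+3}4\theta_-$ | $\theta_+\ge\frac{N+1}2\theta_-$ |
| Bounded nonincreasing density on $(0,\infty)$ | all $N$ | all $N$ |
| Gamma with shape $r\ge1$ | all $N$ if $r\le5$ | all $N$ if $r\le3$ |
| Lognormal with log-variance $\sigma^2$ | all $N$ if $\sigma^2\ge\frac1{4e}$ | all $N$ if $\sigma^2\ge\frac1{2e}$ |

For illustration, the five intercepts in the gas market study of [6] range from 109 to 442. A uniform distribution on this range guarantees an equilibrium exactly for $N\le13$.

**6.2. Finite Scenario Sets.** By Theorem 4.2(c), no finite set of positive intercepts guarantees an equilibrium, even for two firms. If the scenarios discretize a distribution satisfying $(\mathrm E_N)$, however, the failure is small.

Let $F$ be supported in $[0,\bar\theta]$ with a density bounded by $\bar f$. Divide $[0,\bar\theta]$ into $T$ equal cells and move the mass of each cell to its conditional mean. Denote the resulting game by $\Gamma_T$.

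**Corollary 6.2.** *If $F$ satisfies $(\mathrm E_N)$, then $\Gamma_T$ has an $\varepsilon$-equilibrium with $\varepsilon=2(N+2)\bar f\bar\theta^3/T^2$. If $F$ satisfies $(\mathrm U_N^2)$ and costs are aggregative, then every sequence of $\varepsilon_T$-equilibria of $\Gamma_T$ with $\varepsilon_T\to0$ converges to the unique equilibrium of $\Gamma$ as $T\to\infty$.*

## 7. Conclusion

For linear demand and one technology per firm, we have characterized the demand distributions under which strategic peak-load pricing has a pure equilibrium regardless of the number of firms and their costs. The criterion involves only the distribution of the intercept, so it can be checked without cost data. For BV densities and separable costs, it also makes approximate equilibria computable with polynomially many function evaluations.

Several questions remain open. For fixed $N$ and non-monotone hazard rates, our necessary and sufficient conditions differ by one firm. The uniqueness condition has the optimal constant, but we have not characterized the distributions that guarantee uniqueness. Uniqueness under booking costs shared at several nodes is also not covered. Finally, our proofs do not treat nonlinear demand or firms that own several technologies.

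## Appendix A. Notation

| Symbol | Description |
|---|---|
| $F,f,G,H$ | distribution function, density, tail, and integrated tail of $\theta$ |
| $\Theta_x,P,a$ | intercept as a function of price, its inverse, and the slope of $P$ |
| $\alpha_n,z_n$ | intercepts at which firm $n$ starts producing and reaches capacity |
| $y_n$ | price at which firm $n$ reaches capacity |
| $u$ | number of unconstrained producing firms |
| $R_n,M_n,K_n$ | revenue, marginal revenue of capacity, and capacity cost |
| $\nu_\xi$ | the signed measure $dF+\xi\,df$ |

## Appendix B. Auxiliary Results for Section 3

*Proof of Lemma 3.2.* (a) Fix $\theta$. The payoff $(P(\theta)-c_n)q_n(P(\theta))$ is continuous and piecewise quadratic in $x_n$. If $\theta\le z_n$, raising $x_n$ changes nothing. If $\theta>z_n$, a small increase of $x_n$ acts on the price like an equal decrease of $\theta$. The right derivative is therefore

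$$\big(P(\theta)-c_n-x_na(\theta)\big)\mathbf 1_{\{\theta>z_n\}}.$$

Above $z_n$, we have $1/N\le a\le1$. The derivative thus lies between $(\theta-z_n)^+/N$ and $\theta\mathbf 1_{\{\theta>z_n\}}$. Dominated convergence gives the formula and the bounds. The integrand is continuous in $x$ unless $\theta$ is one of the finitely many positive numbers $\alpha_m,z_m$. This gives the continuity statement.

(b) The integrand in (4) is nonnegative on its domain. Lowering $\xi$ enlarges the domain and raises the integrand by $(\xi-\xi')a>0$.

(c) For $\theta>z$, we have

$$a(\theta)=a(z+)+\sum_{\beta>z}\Delta(\beta)\mathbf 1_{\{\theta>\beta\}},\qquad P(\theta)-c_n=\xi+a(z+)(\theta-z)+\sum_{\beta>z}\Delta(\beta)(\theta-\beta)^+.$$

Now integrate, using $\int(\theta-\beta)^+dF=H(\beta)$. ∎

*Proof of Lemma 3.3.* Near $x$, the order of the breakpoints is fixed, and they are affine in $(x_m)_{m\in I}$. Differentiability therefore follows from (5), with $\psi'=x_nf-G$ at regular points. When $x_m$ increases, breakpoints below $z_m$ stay fixed, $z_m$ moves at rate $2+u_m$, and higher breakpoints move at rate one. Note also that

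$$A_m=a(z_m+)G(z_m)+\sum_{\beta>z_m}\Delta(\beta)G(\beta).$$

If $z_m>z_n$, the identity $(2+u_m)\Delta(z_m)=a(z_m+)$ gives the first line of (6). If $z_m<z_n$, all points in (5) move at rate one, which gives the second line.

For $m=n$, two terms must be added to the second line. The explicit dependence of (5) on $\xi$ contributes $G(z_n)-A_n$. The additional rate $1+u_n=1/a(z_n+)$ of $z_n$ contributes $-x_nu_nf(z_n)-G(z_n)$. The sum is the third line. ∎

*Proof of Lemma 3.4.* Put $b_t:=(P_t-y)^+$. Then (4) reads

$$\Phi_n(\xi,\Theta_t)=\xi G(\zeta_t)+\int b_t\,dF-\xi\int b_t'f\,d\theta.$$

The function $b_0-b_1$ is bounded and Lipschitz, and $f$ vanishes at $\pm\infty$. Integration by parts yields

$$\Phi_n(\xi,\Theta_0)-\Phi_n(\xi,\Theta_1)=\xi\big(G(\zeta_0)-G(\zeta_1)\big)+\int(b_0-b_1)\,d\nu_\xi.$$

The first term equals $\int_0^1\xi f(\zeta_t)w(y)\,dt$. For each fixed $\theta$, differentiating $\Theta_t(P_t(\theta))=\theta$ gives

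$$\partial_tb_t(\theta)=-a_t(\theta)\,w(P_t(\theta))\,\mathbf 1_{\{\theta>\zeta_t\}}$$

for all but finitely many $t$. To justify this, let $p$ be $y$ or a kink of one of the curves. If $P_t(\theta)=p$ for two values of $t$, then $w(p)=0$ and $P_t(\theta)$ is constant in $t$, so both sides vanish.

Fubini's theorem now gives (7). The bound follows from $f\le V$ and $|\nu_\xi|(\mathbb R)\le1+\xi V$. ∎

## Appendix C. Auxiliary Results for Section 4

In the setting of Lemma 3.3, put $v:=u\mathbf 1_{(z_n,\infty)}\in\mathcal U_N(z_n)$. Above $z_n$, we have $v/(1+v)=1-a$. The definition of $A_n$ and summation by parts give

$$\int\frac v{1+v}\,dF=G(z_n)-A_n,\qquad\int\frac v{1+v}\,df=B_n-f(z_n).\tag{10}$$

Hence, the last line of (6) becomes

$$\frac{\partial M_n}{\partial x_n}=\int\frac v{1+v}\,d(2F+x_nf)-2G(z_n)-x_nu_nf(z_n).\tag{11}$$

*Proof of Theorem 4.2(a).* Fix the rivals' capacities. The range of $x_n$ splits into finitely many intervals in whose interiors $y_n$ equals no rival's $c_m$ or $y_m$. On each of them, $z_n$ and all higher breakpoints are affine in $x_n$ with positive slope. By (5), $M_n$ is locally absolutely continuous there, and (11) holds almost everywhere.

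The expression $\int\frac v{1+v}\,d(2F+\xi f)$ is affine in $\xi$. It is at most $2G(z_n)$ for $\xi=0$ and, by $(\mathrm E_N)$, for $\xi=z_n/2$. By (2), the same bound holds for $\xi=x_n$, so (11) is nonpositive. Since $M_n$ is continuous, it is nonincreasing in $x_n$. Thus, $\pi_n$ is concave in $x_n$.

A game with compact convex strategy sets and continuous payoffs that are concave in the own strategy has a pure equilibrium [13, Theorem 1]. We apply this on $[0,\bar x]^N$. Deviations beyond $\bar x$ are not profitable. ∎

For the converse, we first construct games on small boxes. A *box game* restricts each $x_n$ to a compact interval $J_n\subset(0,\infty)$, possibly a single point. Its costs are separable, convex, nondecreasing, and Lipschitz on these intervals.

**Lemma C.1.** *If a box game has no equilibrium, then some game $\Gamma$ with the same $F$, $N$, and $c$ has no equilibrium. Its costs are $S_n(x_n)x_n$ with $S_n$ smooth, positive, and nondecreasing.*

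*Proof.* Normalize $K_n(\min J_n)=0$. Extend $K_n$ convexly to $\mathbb R$, by zero on the left and with a constant slope exceeding $H(0)$ on the right.

Suppose that the game with these costs has an equilibrium $x$. Then $x_n\le\max J_n$ for all $n$. If $x_n<\min J_n$, then $M_n(x)=0$. By Lemma 3.2(a), this means $\theta\le z_n$ almost surely. Raising all such capacities to $\min J_n$ therefore leaves prices and outputs unchanged almost surely, and it changes no payoff. It can only lower the payoffs from unilateral deviations. We obtain an equilibrium of the box game, which is a contradiction.

Now convolve $K_n$ with a smooth probability density supported in $[-1/j,1/j]$ and add $x_n/j$. For large $j$, the resulting cost is smooth, convex, and equal to $x_n/j$ near zero. It thus has the required form. The equilibria of these games lie in a common bounded set, and the costs converge locally uniformly to $K_n$. If all these games had equilibria, a limit point would be an equilibrium for the costs $K_n$, which we have excluded. ∎

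**Lemma C.2.** *Let all capacities in $x^\circ$ be positive, and let $(M_1,M_2)$ be positive and differentiable in $(x_1,x_2)$ at $x^\circ$. Suppose that, at $x^\circ$,*

$$A:=\frac{\partial M_1}{\partial x_1}>0,\qquad B:=\frac{\partial M_1}{\partial x_2}>0,\qquad C:=-\frac{\partial M_2}{\partial x_1}>0.$$

*Then some box game has no equilibrium.*

*Proof.* Fix all other firms at $x^\circ$. Let $x_1=x_1^\circ+s$ and $x_2=x_2^\circ+t$ with $|s|,|t|\le h$. Choose the marginal costs $M_1(x^\circ)$ and $M_2(x^\circ)+\kappa t$, where $\kappa\ge0$ is so large that $D:=\kappa-\partial M_2/\partial x_2\ge2C$. These marginal costs are positive for small $h$. Uniformly on the box, the marginal payoffs are

$$As+Bt+o(h)\qquad\text{and}\qquad-Cs-Dt+o(h).$$

An equilibrium must therefore have $t=-Cs/D+o(h)$. Let firm 1 move to $h$ if $s\le0$ and to $-h$ otherwise. It gains

$$(h+|s|)\Big[\frac A2(h-|s|)+\frac{BC}D|s|\Big]+o(h^2)\ge h^2\min\Big\{\frac A2,\frac{BC}D\Big\}+o(h^2),$$

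which is positive for small $h$. ∎

*Proof of Theorem 4.2(b) and (c).* By Lemma C.1, it suffices to construct box games. We may use fewer firms than stated, because an additional firm with a constant unit capacity cost above $H(0)$ never invests. We specify firms by their intervals, using Lemma 3.1.

*Case 1: $F$ has a density on $(0,\infty)$.* Let $(z,v)$ violate $(\mathrm E_N)$. Then $G(z)>0$, since otherwise both sides of the condition vanish. After decreasing $z$ slightly, we may assume that $z$ is regular and lies strictly below all endpoints of $v$.

Introduce one firm for each interval of $v$. Add firm 1 with the interval $(\epsilon,z]$ and firm 2 with the interval $(\zeta-\epsilon,\zeta]$, where $\zeta\in(0,z)$ is regular. As $\epsilon\to0$, we have $x_1\to z/2$ and $x_2\to0$. The numbers $A_1>0$ and $B_1$ do not depend on $\epsilon$, and $u_1=0$. For small $\epsilon$, formulas (11) and (6) give

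$$\frac{\partial M_1}{\partial x_1}>0,\qquad\frac{\partial M_1}{\partial x_2}=\frac{\partial M_1}{\partial x_1}+A_1>0,\qquad\frac{\partial M_2}{\partial x_1}=x_2B_1-A_1<0.$$

Both $M_1$ and $M_2$ are positive because $G(z)>0$. Lemma C.2 applies, with at most $N+1$ firms.

*Case 2: in addition, the hazard rate is nondecreasing.* Take $(z,v)$ as above and let $\theta^*:=\sup\{\theta:G(\theta)>0\}$. The function $g:=F+zf/4$ equals one at regular points in $[\theta^*,\infty)$, and $g\ge1-G$. If $v$ has endpoints in $[\theta^*,\infty)$, truncating it at a regular point just below $\theta^*$ thus preserves the violation.

We may also assume that the largest endpoint $\beta<\theta^*$ belongs to only one interval. Otherwise, extend one interval to a nearby regular point at which $f$ is close to $f(\beta)$. Such points exist because $\beta$ is a Lebesgue point.

Introduce one firm for each interval of $v$, and let firm 2 be the one with $z_2=\beta$. Add firm 1 with the interval $(\epsilon,z]$. As before, $\partial M_1/\partial x_1>0$ for small $\epsilon$.

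We claim that $x_1f(\beta)>G(\beta)$. If not, then $x_1f/G\le1$ on the regular points of $[z,\beta]$. The function

$$x_1f-2G=-(2-x_1f/G)\,G$$

is then nondecreasing on these points, with values in $[-2G(z),0]$. The integral in (11) is thus at most $2G(z)$, which contradicts $\partial M_1/\partial x_1>0$.

Since $A_2=G(\beta)$ and $B_2=f(\beta)$, formula (6) gives

$$\frac{\partial M_1}{\partial x_2}=x_1f(\beta)-G(\beta)>0,\qquad\frac{\partial M_2}{\partial x_1}=-G(\beta)<0.$$

Both marginal revenues are positive because $G(\beta)>0$. Lemma C.2 applies, with at most $N$ firms.

*Case 3: $F$ has no density on $(0,\infty)$.* A nonzero positive singular measure has infinite symmetric derivative almost everywhere with respect to itself [14, Theorem 7.15]. Hence, there is $\beta^*>0$ with

$$h^{-1}\,dF\big([\beta^*-h,\beta^*+h]\big)\to\infty\qquad\text{as }h\to0.\tag{12}$$

Fix $0<\alpha_1<z<\alpha<\beta^*$ such that $G$ is differentiable at $\alpha$. Put $\beta:=\beta^*-h/4$ for small $h>0$, so that $G(\beta)>0$. Give the two firms the intervals $(\alpha_1,z]$ and $(\alpha,\beta]$, and let $x^\circ$ be their capacities. For $x=x^\circ+(s,t)$ with $|s|,|t|\le h$, formula (5) yields

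$$M_1=H(z+2s)-\tfrac12\psi(\alpha+s)+\tfrac12\psi(\beta+s+2t),\qquad M_2=H(\beta+s+2t),$$

where $\psi=H-x_1G$. Give firm 2 the constant marginal cost $H(\beta)$. Since $H$ is strictly decreasing near $\beta$, its unique best response is $t=-s/2$.

Against this $t$, the marginal revenue of firm 1 at $s+\sigma\in[-h,h]$ is

$$\mu-\tfrac12x_1^\circ G(\beta+\sigma)+O(h),$$

where $\mu$ and the error bound do not depend on $s$ or $\sigma$. Give firm 1 the constant marginal cost

$$\mu-\frac{x_1^\circ}{4h}\int_{-h}^hG(\beta+\sigma)\,d\sigma.$$

It is positive for small $h$, because it is within $O(h)$ of an average of values $M_1\ge H(\alpha)/2>0$. At least one of the moves $\sigma=\pm h$ stays in the box. Such a move gains

$$\frac{x_1^\circ}4\big[H(\beta+h)+H(\beta-h)-2H(\beta)\big]+O(h^2).$$

The bracket equals $\int(h-|\theta-\beta|)^+dF(\theta)$, which is at least $\frac h2\,dF([\beta^*-h/4,\beta^*+h/4])$. By (12), the gain is positive for small $h$. Thus, the box game has no equilibrium. ∎

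Uniqueness rests on the following comparison of curves.

**Lemma C.3.** *Let $F$ satisfy $(\mathrm U_N^2)$. In Lemma 3.4, suppose that $\Theta_0(y)>2\xi$. Suppose also that, on $[y,\infty)$, both curves have slopes at most $N$ and $w$ is nonnegative and nonincreasing. Then $\Phi_n(\xi,\Theta_0)\ge\Phi_n(\xi,\Theta_1)$.*

*Proof.* Fix $t$ and write $z=\zeta_t>2\xi$. Above $z$, we have $1/N\le a_t\le1$. For $\beta>z$, it follows that

$$\frac z2f(z)+\int_{(z,\beta]}a_t\,d\nu_{z/2}\ge F(\beta)-F(z)+\frac z2f(\beta)-\frac{N-1}N\,\nu_{z/2}^+\big((z,\beta]\big)\ge0.$$

Interpolating with the trivial inequality $\int_{(z,\beta]}a_t\,dF\ge0$ gives

$$\xi f(z)+\int_{(z,\beta]}a_t\,d\nu_\xi\ge0.$$

By taking limits, this also holds on open intervals $(z,\beta)$ with $\beta\le\infty$. For $0\le\tau<w(y)$, the set $\{\theta>z:w(P_t(\theta))>\tau\}$ is such an interval. Integration over $\tau$ shows that the bracket in (7) is nonnegative. ∎

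*Proof of Theorem 4.4(a).* Existence follows from Theorem 4.2(a). Suppose that $x\ne\tilde x$ are equilibria with total capacities $X\ge\tilde X$. Then some firm has $\tilde x_n<x_n$. Among these firms, choose $n$ with the largest $y_n=c_n+x_n$.

Consider $w:=\Theta_x-\Theta_{\tilde x}=\sum_m(q_m-\tilde q_m)$ on $[y_n,\infty)$. By the choice of $n$, the summands with $\tilde x_m<x_m$ are constant there. All other summands are nonincreasing. Since $w$ tends to $X-\tilde X\ge0$, it is nonnegative and nonincreasing on $[y_n,\infty)$.

Define the curve

$$\Theta^\circ(p):=\Theta_{\tilde x}(p)+w(\max\{p,y_n\}).$$

It agrees with $\Theta_x$ on $[y_n,\infty)$. Both $\Theta^\circ$ and $\Theta_{\tilde x}$ have slopes at most $N$ on $[c_n+\tilde x_n,\infty)$. Optimality of $x_n>0$ and continuity of $M_n$ give $M_n(x)\ge k$, and hence $G(z_n)>0$. Inequality (2) and Lemmas C.3 and 3.2(b) now imply

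$$M_n(\tilde x)=\Phi_n(\tilde x_n,\Theta_{\tilde x})\ge\Phi_n(\tilde x_n,\Theta^\circ)>\Phi_n(x_n,\Theta^\circ)=M_n(x).$$

However, the one-sided optimality conditions give

$$M_n(\tilde x)\le\kappa_n'(\tilde x_n+)+S(\tilde X)+\tilde x_nS'(\tilde X)\le\kappa_n'(x_n-)+S(X)+x_nS'(X)\le M_n(x).$$

This is a contradiction. ∎

*Proof of Theorem 4.4(b).* For small $\delta>0$, let

$$f(\theta):=\begin{cases}1,&0\le\theta<1,\\ e^{\lambda(1+\delta-\theta)},&1\le\theta<1+\delta,\\0,&\text{otherwise.}\end{cases}$$

We omit the normalizing factor, which affects neither $(\mathrm U_N^\lambda)$ nor any sign below.

For $z\ge1$, we have $\nu^+_{z/\lambda}\le dF$ on $(z,\infty)$. For $z<1$, the measure $\nu_{z/\lambda}$ is nonnegative on $(z,\infty)$ except for an atom $-z/\lambda$ at $1+\delta$. Since $f(z)=1$, this gives

$$\nu^+_{z/\lambda}\big((z,\beta]\big)\le\nu_{z/\lambda}\big((z,\beta]\big)+\frac z\lambda=F(\beta)-F(z)+\frac z\lambda f(\beta).$$

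So $(\mathrm U_N^\lambda)$ holds for all $N$.

Choose integers $r\ge1$ and $j\ge2$ with

$$D:=\frac{\lambda r}{2(r+1)}-1>0,\qquad2^{j-1}D>1.$$

For small $\epsilon>0$ and much smaller $\delta$, we use the following intervals:

- Firm 1 has $(\epsilon,\,1-2\delta^2]$.
- Firm $n=2,\dots,j$ has $(1-\epsilon^{2(j-n)+1},\,1-\epsilon^{2(j-n)+2}]$.
- Each of $r$ further firms has $(1-\delta^2,\,1+\delta^2]$.

Call the resulting capacities $x^\circ$. Then $z_1>\dots>z_j$, $u_1=0$, and $u_2=\dots=u_j=1$. Moreover, $x_1^\circ=\frac12+O(\epsilon)$ and $x_n^\circ=\epsilon^{2(j-n)+1}(1-\epsilon)/3$ for $2\le n\le j$. From (10), we obtain

$$A_1=\delta+O(\delta^2),\qquad B_1=\dots=B_j=1+\frac{\lambda r}{r+1}\delta+O(\delta^2).$$

For $2\le n\le j$ and $m\le n$, we also have $A_m\le A_n\le\epsilon^{2(j-n)+2}+O(\delta)$.

Consider the matrix $-(\partial M_n/\partial x_m)_{n,m\le j}$. Divide its first row by $\delta$ and each row $n\ge2$ by $x_n^\circ$. Let first $\delta\to0$ and then $\epsilon\to0$. By (6), the matrix tends to $W-De_1\mathbf 1^\top$, where $W$ is lower triangular with entries $1$ on the diagonal and $-1$ below it. Since $W^{-1}e_1=(1,1,2,\dots,2^{j-2})^\top$, the limit has determinant $1-2^{j-1}D<0$. Fix $\epsilon$ and $\delta$ so that the determinant is negative.

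Freeze the last $r$ firms. Restrict the first $j$ firms to a small box $J$ around $x^\circ$, with constant marginal costs $M_n(x^\circ)>0$. Write $M=(M_1,\dots,M_j)$. By Theorem 4.2(a), the equilibria of this box game are the zeros of

$$\Psi(x):=x-\Pi_J\big(x+M(x)-M(x^\circ)\big),$$

where $\Pi_J$ is the projection onto $J$. Near $x^\circ$, we have $\Psi=M(x^\circ)-M$, so $x^\circ$ is a zero of local degree $-1$. If $\Psi$ has no zero on the boundary of $J$, the linear homotopy to $x-x^\circ$ shows that its Brouwer degree on $J$ is $+1$. In either case, there is a second zero.

For small $J$, all thresholds stay below $1+\delta$. By Lemma 3.2(a), the marginal revenues of all firms are then bounded away from zero whenever no capacity exceeds its upper bound. Extend each firm's cost convexly, with a sufficiently small positive slope to the left of its interval and a slope above $H(0)$ to the right. Leaving the box is then unprofitable, so both zeros are equilibria of $\Gamma$. ∎

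## Appendix D. Auxiliary Results for Section 5

**Lemma D.1.** *The vector $x=\mathrm{sweep}(X)$ satisfies $x_n=\xi_n(X,x)$ for all $n$.*

*Proof.* Suppose that the trial curve changes only below a price $p$. Then $\varphi_m(\xi;X,x)$ is unchanged whenever $c_m+\xi\ge p$. Consequently, a value $c_m+\xi_m(X,x)$ that is at least $p$ does not change, and a value that is at most $p$ remains at most $p$.

Placing firm $n$ changes the curve only below $y_n$, and $y_n$ is the largest of these values among the unplaced firms. Hence, the firms are placed in nonincreasing order of $y_n$. The value $\xi_n(X,x)$ is therefore changed neither by placing $n$ nor by any later step. ∎

**Lemma D.2.** *Let $|X-\tilde X|\le\eta$, $x=\mathrm{sweep}(X)$, and $\tilde x=\mathrm{sweep}(\tilde X)$. Then $\eta+\sum_n|x_n-\tilde x_n|\le\rho$.*

*Proof.* Number the firms so that $p_n:=c_n+\max\{x_n,\tilde x_n\}$ is nonincreasing. Put $\rho_n:=\eta+\sum_{m\le n}|x_m-\tilde x_m|$.

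On $[p_n,\infty)$, the firms $m\ge n$ affect neither trial curve. The term $x_m-q_m(p)$ is 1-Lipschitz in $x_m$, so the two curves differ there by at most $\rho_{n-1}$.

Suppose that $x_n>\tilde x_n$; the opposite case is symmetric. By Lemma D.1, we have $\varphi_n(x_n;X,x)>0$ and $\varphi_n(\tilde x_n+\eta;\tilde X,\tilde x)\le0$. The second inequality implies

$$\varphi_n(x_n;\tilde X,\tilde x)\le-\gamma(x_n-\tilde x_n-\eta).$$

Lemma 3.4 thus gives $\gamma(x_n-\tilde x_n-\eta)\le L\rho_{n-1}$. It follows that $\rho_n\le(2+L/\gamma)\rho_{n-1}$, which is also true if $x_n=\tilde x_n$. Since $\rho_0=\eta$, the claim follows. ∎

*Proof of Theorem 5.1.* Let $E(X):=\sum_n\mathrm{sweep}(X)_n-X$. Initially and throughout, $E(X^-)\ge0\ge E(X^+)$. At termination, Lemma D.2 gives

$$0\le E(X^-)\le E(X^-)-E(X^+)\le\rho.$$

For the output $x$, the curves $\Theta_x$ and $\Theta_{X^-,x}$ thus differ by at most $\rho$. Recall that $\pi_n$ is concave in $x_n$.

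If $x_n>0$, Lemmas D.1 and 3.4 give $M_n(x)-K_n'(x_n)\ge-L\rho$. A reduction of capacity therefore gains at most $\bar xL\rho\le\varepsilon$.

If $x_n<\bar x$, let $x'$ be obtained from $x$ by adding $\eta$ to $x_n$. Its curve differs from $\Theta_{X^-,x}$ by at most $2\rho$. The same lemmas give $M_n(x')-K_n'(x_n+\eta)\le\gamma\bar x+2L\rho$. By (8), an expansion within $[0,\bar x]$ gains at most

$$\eta H(0)+\bar x(\gamma\bar x+2L\rho)\le\varepsilon.$$

Beyond $\bar x$, the payoff decreases. So $x$ is an $\varepsilon$-equilibrium.

There are $O(\ell+\log N)$ sweeps. Each uses at most $N^2$ binary searches with $O(\ell)$ evaluations of (5), and each evaluation has $O(N)$ terms. Recomputing the breakpoints after each placement is of lower order. Finally, (8) gives $\ell=O\big(N\log((2+\bar x+V+H(0))/\varepsilon)\big)$. ∎

## Appendix E. Auxiliary Results for Section 6

*Proof of Corollary 6.1.* A log-concave density has bounded variation and a nondecreasing hazard rate; see [1] for the latter. By Theorem 4.2, existence for all costs is thus equivalent to $(\mathrm E_N)$. Taking $N-1$ copies of $(z,\theta]$ shows that $(\mathrm E_N)$ implies (9) with $\lambda=4$. It remains to show that (9) implies $(\mathrm U_N^\lambda)$.

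Let $z$ be regular and put $g:=F+zf/\lambda$. Inside the support, $g'=f\cdot(1+z(\log f)'/\lambda)$ almost everywhere. The function $g$ can jump only upward at the left end of the support and only downward at the right end. Hence, $g$ is first nondecreasing and then nonincreasing, with limit one.

The right-hand side of $(\mathrm U_N^\lambda)$ equals $g(\beta)-F(z)$. If $g$ is nondecreasing on $[z,\beta]$, the condition is immediate. Otherwise, $g(\beta)\ge1$, so the right-hand side is at least $G(z)$. The left-hand side is at most $\frac{N-1}N\sup_{\theta\ge z}(g(\theta)-g(z))$, which is at most $G(z)$ by (9). Nonregular $z$ follow by taking limits from the right. ∎

*Verification of Table 1.* For the uniform distribution, (9) is trivial if $z>\theta_-$. The remaining cases are tightest as $z\uparrow\theta_-$ and $\theta\uparrow\theta_+$. This gives $(N-1)\theta_-\le\lambda(\theta_+-\theta_-)$.

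In the other rows, $f$ is nonincreasing beyond its mode $\theta_0$. For $z\ge\theta_0$, the inequality in $(\mathrm U_N^\lambda)$ follows from $\nu^+_{z/\lambda}\le dF$. For $z<\theta_0$, it holds if $-\theta_0f'/f\le\lambda$ everywhere, since $\nu_{z/\lambda}$ is then nonnegative. The supremum of $-\theta_0f'/f$ is $r-1$ for the gamma distribution. For the lognormal distribution, $-f'/f=\log(\theta/\theta_0)/(\sigma^2\theta)$, so the supremum is $1/(e\sigma^2)$. ∎

*Proof of Corollary 6.2.* The lower-level payoff of firm $n$ has derivative $\omega a$ with respect to $\theta$, where $\omega=2q_n$ below $z_n$ and $\omega=x_n$ above $z_n$. On $[0,\bar\theta]$, we have $0\le\omega\le\bar\theta$, and $\omega$ has total variation at most $2\bar\theta$. The function $a\le1$ has at most $2N$ jumps of size at most $1/2$, counted with multiplicity. Thus, $\omega a$ has total variation at most $(N+2)\bar\theta$.

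Moving a cell's mass to its conditional mean preserves integrals of affine functions. The error in a cell is therefore at most the product of its mass, its width, and the oscillation of $\omega a$ on it. Summing over the cells shows that the payoffs of $\Gamma$ and $\Gamma_T$ differ by at most $(N+2)\bar f\bar\theta^3/T^2$, uniformly in $x$. Any equilibrium of $\Gamma$ thus proves the first claim.

Capacity beyond $\bar\theta/2$ is never used, so an $\varepsilon_T$-equilibrium satisfies $x_n\le\bar\theta/2+\varepsilon_T/k$. The sequence is therefore bounded. By uniform convergence of the payoffs, every limit point is an equilibrium of $\Gamma$. Theorem 4.4(a) completes the proof. ∎
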